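# The Exact Approximation Threshold for the Largest Complementary Eigenvalue of a Positive Semidefinite Matrix over Powers of a Fixed Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the symmetric eigenvalue complementarity problem (EiCP) with $B=I$ and $A$ positive semidefinite over $K^n$, where $K\subsetneq\mathbb R^r$ is a fixed closed convex cone with nonempty interior. We determine how well its largest eigenvalue can be approximated. For a Gaussian constant $\alpha(K)$ and every $\varepsilon>0$, a randomized polynomial-time algorithm achieves the ratio $\alpha(K)-\varepsilon$. Achieving $\alpha(K)+\varepsilon$ is NP-hard, even with boundedly many nonzeros per row. We have $\alpha(K)\le 1/2$, with equality exactly if $K$ contains its dual cone. For the orthant, that is, for nonnegative principal component analysis, keeping the positive or the negative part of an ordinary leading eigenvector is therefore optimal unless P = NP. It also follows that it is NP-hard to tell a sparse copositive matrix $M$ of norm at most one from one with $x^\top Mx\le-(1-\varepsilon)$ for a nonnegative unit vector $x$.

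*Keywords:* Complementarity Problems, Eigenvalue Problems, Copositivity, Hardness of Approximation

*MSC:* 90C33, 68Q17, 90C22, 15A18

## 1. Introduction

For symmetric matrices $A$ and $B$, with $B$ positive definite, the symmetric EiCP [18] asks for $\lambda\in\mathbb R$ and $x\ne0$ with

$$(\lambda B-A)x\ge0,\qquad x\ge0,\qquad x^\top(\lambda B-A)x=0. \tag{1}$$

The orthant may be replaced by another cone [20]. Throughout, $K\subsetneq\mathbb R^r$ is a fixed closed convex cone with nonempty interior, and $K^*$ is its dual. For $A$ of order $rn$, we consider

$$(\lambda I-A)x\in (K^*)^n,\qquad x\in K^n\setminus\{0\},\qquad x^\top(\lambda I-A)x=0. \tag{2}$$

The half-line $K=\mathbb R_+$ gives (1) with $B=I$. A Lorentz cone gives a second-order cone EiCP [11], and simplicial cones cover (1) with a block diagonal $B$ having equal blocks.

In every solution of (2), $\lambda$ is the Rayleigh quotient of $x$, and every maximizer of this quotient on $K^n$ gives a solution. The largest complementary eigenvalue is thus

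$$\Lambda_K(A):=\max\left\{\frac{x^\top Ax}{x^\top x}\;\Big|\; x\in K^n\setminus\{0\}\right\}. \tag{3}$$

For $K=\mathbb R_+$ we write $\Lambda(A)$. A matrix $M$ is copositive exactly if $\Lambda(-M)\le0$. For positive semidefinite $A$, problem (3) is nonnegative, or cone-constrained, principal component analysis [8, 15].

Brás, Fischer, Júdice, Schönefeld and Seifert [6] designed the Spectral BAS algorithm, which computes some solution of (1) and is aimed at large sparse matrices. They proposed to use complementary eigenvalues for copositivity and maximum clique problems, and they left the choice of the initial point for further study. Both topics raise the question of how large a complementary eigenvalue an efficient method can guarantee.

Computing $\Lambda(A)$ exactly is NP-hard [16]. For positive semidefinite $A$, splitting a leading eigenvector by sign gives the ratio $1/2$. This is folklore, and variants appear in [2, 4]. The strongest worst-case hardness result we know is due to Bassirian, Fefferman and Marwaha [4], who build on Jeronimo and Wu [13]. It is phrased in terms of quantum proofs and amounts to NP-hardness for some unspecified constant ratio. Bandeira, Kunisky and Wein [3] showed that a natural semidefinite relaxation is asymptotically no better than the largest ordinary eigenvalue on Gaussian matrices. Under an average-case conjecture, they extended this to all efficient certificates. Computable bounds for complementary eigenvalues are studied in [19].

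We settle the question for every fixed $K$ and positive semidefinite $A$. Let $P_K$ be the projection onto $K$, let $\gamma_1,\gamma_2,\dots$ be independent standard normal variables, and put

$$\varphi(z):=\|P_K(z)\|^2,\qquad \alpha(K):=\inf\frac{\mathbb E\,\varphi(\gamma_1z^1+\dots+\gamma_mz^m)}{\varphi(z^1)+\dots+\varphi(z^m)}. \tag{4}$$

The infimum is over all finite families in $\mathbb R^r$ with positive denominator. Every ratio below $\alpha(K)$ can be achieved in randomized polynomial time (Theorem 1). Every ratio above it is NP-hard, already for sparse matrices (Theorem 3). For the orthant and for second-order cones the threshold is $1/2$. These results concern the largest complementary eigenvalue, not the task of finding an arbitrary one.

The algorithm uses Gaussian rounding in the manner of Nesterov [17]. The constant (4) is a one-sided analogue of a cotype constant; see [5] for the role of such constants in quadratic maximization. The hardness proof follows the scheme of Guruswami, Raghavendra, Saket and Wu [12] and of Briët, Regev and Saket [7]. A formula is encoded by linear conditions on a block vector, and each block is mapped to a sum of independent random variables. That a centered Bernoulli vector can be almost nonnegative was exploited in [3].

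In [7], the objective averages the norms of the blocks, so vectors concentrated on few blocks have small value and can be ignored. In (3), squared norms are added, and such vectors count fully. Our new ingredient is an inequality for Kronecker sums (Lemma 2) that controls all vectors. Its product structure resembles Khot's smooth label cover [14], but it needs only the basic PCP theorem and no parallel repetition theorem.

Section 2 collects properties of (3) and (4). Section 3 contains the algorithms and Section 4 the hardness proof. Section 5 draws consequences for problem (1), for copositivity, and for the clique matrices of [6]. Section 6 concludes.

*Notation.* We use $\|\cdot\|$ for the Euclidean and the spectral norm, $E$ for an all-ones matrix, and $t_+:=\max\{t,0\}$. The blocks of $z\in(\mathbb R^r)^n$ are $z_1,\dots,z_n$. A matrix is *$d$-sparse* if each row has at most $d$ nonzeros. An algorithm *achieves the ratio* $\rho$ if it returns $x\in K^n\setminus\{0\}$ with Rayleigh quotient at least $\rho\Lambda_K(A)$. Input matrices are rational.

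## 2. Properties of the fractional program and of its threshold

We use the standard identities

$$\|P_K(z)\|=\max\{u^\top z\mid u\in K,\ \|u\|\le1\}=\operatorname{dist}(z,-K^*), \tag{5}$$

$$\|z\|^2=\varphi(z)+\|P_{K^*}(-z)\|^2. \tag{6}$$

The function $\varphi$ is continuous and positively homogeneous of degree two. Since $K$ has nonempty interior,

$$c_K:=\tfrac12\min_{\|z\|=1}\big(\varphi(z)+\varphi(-z)\big)>0 .$$

**Proposition 1.** *If $A=CC^\top$, then*

$$\Lambda_K(A)=\max_{\|y\|=1}\sum_{i=1}^n\varphi\big((Cy)_i\big)\qquad\text{and}\qquad \Lambda_K(A)\ge c_K\|A\|.$$

**Proof:** The number $\Lambda_K(A)^{1/2}$ is the maximum of $x^\top Cy$ over $x\in K^n$ with $\|x\|\le1$ and over unit vectors $y$. Maximize over $x$ first. By (5), applied to $K^n$, this gives the norm of the projection of $Cy$ onto $K^n$, which acts blockwise. For the inequality, average the values at $y$ and $-y$, where $\|Cy\|^2=\|A\|$. □

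**Proposition 2.** *We have $1/(2r)\le\alpha(K)\le1/2$. Moreover, $\alpha(K)=1/2$ if and only if $K^*\subset K$.*

**Proof:** For $z\in K^*\setminus\{0\}$ we have $\varphi(-z)=0<\varphi(z)$. The family consisting of $z$ alone shows $\alpha(K)\le1/2$.

For an arbitrary family, put $G:=\sum_j\gamma_jz^j$ and $\Sigma:=\sum_jz^j(z^j)^\top$. Let $\mu$ be the maximum of $u^\top\Sigma u$ over unit vectors $u\in K$. Then (5) gives $\mathbb E\varphi(G)\ge\mu/2$. With $\Sigma^\dagger$ the pseudoinverse, the Cauchy–Schwarz inequality gives $\varphi(z^j)\le\mu\,(z^j)^\top\Sigma^\dagger z^j$. Hence $\sum_j\varphi(z^j)\le r\mu$, and $\alpha(K)\ge1/(2r)$.

If $K^*\subset K$, then (5) and (6) yield $\varphi(z)+\varphi(-z)\ge\|z\|^2$. Thus

$$\mathbb E\varphi(G)\ge\tfrac12\sum_j\|z^j\|^2\ge\tfrac12\sum_j\varphi(z^j).$$

Now suppose $K^*\not\subset K$, and choose $z\notin K$ in the relative interior of $K^*$. The vector $w:=z-P_K(z)$ is nonzero and lies in $-K^*$. Let $P$ be the orthogonal projector onto $w^\perp$, so that $\|Pz\|^2=\varphi(z)$. Let $h$ be the orthogonal projection of an interior point of $K$ onto the span of $K^*$. The orthogonal complement of this span lies in $K$, so $h\in K$. Also $h^\top w<0$, so $\|Ph\|<\|h\|$.

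Put $G:=\gamma_1z+\delta\gamma_2h$ with $\delta>0$. For a sufficiently large constant $c$, independent of $\delta$, we have three cases.

- If $\gamma_1<-c\delta|\gamma_2|$, then $G\in-K^*$ and $\varphi(G)=0$.
- If $\gamma_1>c\delta|\gamma_2|$, then $G^\top w\ge0$, and (5) gives $\varphi(G)\le\|PG\|^2$.
- The remaining event contributes $O(\delta^3)$ to $\mathbb E\|G\|^2$.

Therefore

$$\mathbb E\varphi(G)\le\tfrac12\big(\varphi(z)+\delta^2\|Ph\|^2\big)+O(\delta^3).$$

For small $\delta$ this is less than $\frac12(\varphi(z)+\varphi(\delta h))$, so $\alpha(K)<1/2$. □

## 3. Approximation algorithms

For self-dual cones one ordinary eigenvector suffices. We include the folklore argument.

**Proposition 3.** *Let $K=K^*$ and let $x^\top Ax\ge0$ on $K^n$. For any unit vector $v$, one of the vectors $v^\pm:=P_{K^n}(\pm v)$ is nonzero and has Rayleigh quotient at least $\frac12v^\top Av$.*

**Proof:** We have $v=v^+-v^-$ and $\|v^+\|^2+\|v^-\|^2=1$. Furthermore,

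$$2(v^+)^\top Av^++2(v^-)^\top Av^-=v^\top Av+(v^++v^-)^\top A(v^++v^-)\ge v^\top Av.\qquad□$$

For a general cone, fix $\eta>0$. Choose rational vectors $u^1,\dots,u^J\in K$ of norm at most one such that every unit vector of $K$ is within distance $\eta$ of one of them. They do not depend on the input. By (5), the function $\psi(z):=\max_j((u^j)^\top z)_+^2$ satisfies

$$\varphi(z)-2\eta\|z\|^2\le\psi(z)\le\varphi(z). \tag{7}$$

**Algorithm 1.** (Semidefinite Relaxation with Gaussian Rounding)

S1: Scale $A\neq0$ to $\|A\|=1$ and factor $A=CC^\top$. Let $C_i$ be the $i$-th block of $r$ rows of $C$.

S2: Over positive semidefinite matrices $X$ and $X_{ij}$, solve

$$\sum_{i,j}(u^j)^\top X_{ij}u^j\to\max\quad\text{s.t.}\quad\operatorname{tr}X=1,\quad\sum_jX_{ij}=C_iXC_i^\top\ \ (i=1,\dots,n).$$

S3: Draw $g\sim N(0,X)$. For each $i$, choose $j$ attaining $\psi(C_ig)$ and set $x_i:=((u^j)^\top C_ig)_+\,u^j$.

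S4: Perform S3 independently $\lceil6/\eta^2\rceil$ times. Among the nonzero vectors $x$ obtained, return one with the largest Rayleigh quotient.

**Theorem 1.** *Fix $K$ and $\varepsilon\in(0,\alpha(K))$. For positive semidefinite $A$, the ratio $\alpha(K)-\varepsilon$ can be achieved in polynomial time with probability at least $2/3$.*

**Proof:** Write $\alpha:=\alpha(K)$ and $\lambda:=\Lambda_K(A)$, and run Algorithm 1 with $\eta:=\varepsilon c_K/10$.

Let $y$ be a maximizer in Proposition 1. Take $X=yy^\top$ and, for each $i$, assign all of $C_iXC_i^\top$ to an index $j$ attaining $\psi(C_iy)$. By (7), the optimal value $\nu$ in S2 is at least $\lambda-2\eta$.

Now take an optimal solution and fix $i$. Write $X_{ij}=\sum_lz^{jl}(z^{jl})^\top$, with signs chosen so that $(u^j)^\top z^{jl}\ge0$. The vector $C_ig$ has the law of $\sum_{j,l}\gamma_{jl}z^{jl}$. By (4) and (5),

$$\mathbb E\varphi(C_ig)\ge\alpha\sum_{j,l}\varphi(z^{jl})\ge\alpha\sum_j(u^j)^\top X_{ij}u^j .$$

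For $\Psi:=\sum_i\psi(C_ig)$, inequality (7) now gives $\mathbb E\Psi\ge\alpha\nu-2\eta\ge\alpha\lambda-4\eta$.

Let $\xi:=\Psi-(\alpha\lambda-5\eta)\|g\|^2$. Then $\mathbb E\xi\ge\eta$. Since $0\le\alpha\lambda-5\eta\le1$ and $0\le\Psi\le\|g\|^2$, we also have $\mathbb E\xi^2\le\mathbb E\|g\|^4\le3$. By the Cauchy–Schwarz inequality, $\xi>0$ has probability at least $\eta^2/3$. It therefore occurs in some trial with probability at least $1-e^{-2}$.

In such a trial, $x^\top Cg=\Psi>0$ and $\|x\|^2\le\Psi$. Hence

$$\frac{x^\top Ax}{\|x\|^2}\ge\frac{(x^\top Cg)^2}{\|g\|^2\|x\|^2}\ge\frac{\Psi}{\|g\|^2}>\alpha\lambda-5\eta\ge\Big(\alpha-\frac\varepsilon2\Big)\lambda .$$

The remaining margin, at least $\varepsilon c_K/2$, allows all steps to be done in finite precision. In particular, a small multiple of $I$ may be added to $A$. The program in S2 is then bounded and has an explicit strictly feasible point, so it can be solved to the required accuracy in polynomial time. □

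## 4. NP-hardness above the threshold

We rely on two published results.

**(PCP)** There is $\delta>0$ for which the following problem is NP-hard [1, 10]. A formula is given in which each clause has three distinct variables and each variable occurs in five clauses. One must decide whether it is satisfiable or whether every assignment violates at least a fraction $\delta$ of the clauses. In the second case we call the formula *far from satisfiable*.

**(Expanders)** On every finite set $V$ one can construct in polynomial time a multigraph $H$ of bounded degree such that

$$\sum_{\{v,v'\}\in H}(f_v-f_{v'})^2\ge\delta'\sum_{v}(f_v-\bar f)^2\qquad\text{for all }f\in\mathbb R^V. \tag{8}$$

Here $\bar f$ is the mean of $f$, and the degree bound and $\delta'>0$ are absolute constants; see [9, Section 2].

For $x\in\mathbb R^{V\times\{0,1\}}$ define

$$\sigma_v(x):=x(v,0)+x(v,1),\qquad\mu_v(x):=\min\{|x(v,0)|,|x(v,1)|\},$$

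and let $\bar\sigma(x)$ be the mean of the numbers $\sigma_v(x)$. For $a:V\to\{0,1\}$, let $\chi_a(v,s)$ be $1$ if $s=a(v)$ and $0$ otherwise.

**Lemma 1.** *There are absolute constants $h\in\mathbb N$ and $c_0\ge1$ with the following property. From a formula as in (PCP) one can compute in polynomial time a set $V$ and an integer positive semidefinite matrix $Q$, indexed by $V\times\{0,1\}$ and with absolute row sums at most $h$, such that:*

*(i) if the formula is satisfiable, then $Q\chi_a=0$ for some $a$;*

*(ii) for all $x$, $\ \sum_v(\sigma_v(x)-\bar\sigma(x))^2\le c_0\,x^\top Qx$;*

*(iii) if the formula is far from satisfiable, then for all $x$,*

$$|V|\,\bar\sigma(x)^2\le c_0\Big(\sum_v\mu_v(x)^2+x^\top Qx\Big).$$

**Proof:** Let the formula have $L$ clauses. Add two literals on new variables to each clause, and let $V$ be the set of all variables, so that $|V|\le5L$. We regard a literal as a pair $(v,s)$, which is true if $v$ has the value $s$. For the $j$-th extended clause $\mathcal C_j$ put

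$$\ell_j(x):=\sum_{(v,s)\in \mathcal C_j}\big(2x(v,s)-3x(v,1-s)\big).$$

If $a$ makes $t$ of the five literals true, then $\ell_j(\chi_a)=5(t-3)$. Define $Q$ by

$$x^\top Qx:=\sum_j\ell_j(x)^2+\sum_{\{v,v'\}\in H}\big(\sigma_v(x)-\sigma_{v'}(x)\big)^2 .$$

Each variable occurs in boundedly many terms, which gives $h$.

(i) A satisfying assignment extends to the new variables so that every extended clause has exactly three true literals. Moreover, $\sigma_v(\chi_a)=1$ for all $v$. Thus $\chi_a^\top Q\chi_a=0$.

(ii) This follows from (8).

(iii) Choose $a(v)$ so that $|x(v,a(v))|\ge|x(v,1-a(v))|$, and let $p:=x-\bar\sigma(x)\chi_a$. Then

$$|p(v,1-a(v))|=\mu_v(x),\qquad|p(v,a(v))|\le\mu_v(x)+|\sigma_v(x)-\bar\sigma(x)|.$$

By (8),

$$\|p\|^2\le3\sum_v\mu_v(x)^2+\frac2{\delta'}\,x^\top Qx .$$

The assignment $a$ violates at least $\delta L$ original clauses. Each of them has $t\le2$, and hence $|\ell_j(\chi_a)|\ge5$. Consequently,

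$$25\,\delta L\,\bar\sigma(x)^2\le\sum_j\big(\ell_j(x)-\ell_j(p)\big)^2\le2x^\top Qx+2h\|p\|^2 .$$

Since $|V|\le5L$, the assertion holds for a suitable $c_0$. □

We now amplify this constant gap. For $k\in\mathbb N$, identify $(V\times\{0,1\})^k$ with $V^k\times\{0,1\}^k$. A vector $y$ on this set consists of blocks $y_v\in\mathbb R^{\{0,1\}^k}$, one for each $v\in V^k$. Let $Q_i$ act as $Q$ on the $i$-th tensor factor and as the identity on the others, and put

$$Q^{(k)}:=Q_1+\dots+Q_k .$$

If the formula is satisfiable, the kernel of $Q^{(k)}$ contains $\chi_a^{\otimes k}$, each block of which is a canonical basis vector. If it is far from satisfiable, the next lemma shows that, for any vector of low energy, the largest entries of the blocks carry little of the norm.

**Lemma 2.** *If the formula is far from satisfiable, then for all $k$ and all $y$,*

$$\sum_{v\in V^k}\|y_v\|_\infty^2\le\frac{6c_0}{k}\Big(\|y\|^2+y^\top Q^{(k)}y\Big).$$

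**Proof:** Regard $\{0,1\}^k$ as the vertex set of the cube. Let $D_i(v)$ be the maximum of $\min\{|y_v(s)|,|y_v(s')|\}$ over all edges $\{s,s'\}$ in direction $i$. We first show that

$$\sum_{i=1}^kD_i(v)^2\le\|y_v\|^2\qquad\text{for all }v\in V^k. \tag{9}$$

Pick one maximizing edge in each direction. A cycle in the cube uses every direction an even number of times, so these $k$ edges form a forest. Root each tree and assign to each edge its endpoint farther from the root. The assigned vertices are distinct, and $|y_v|$ is at least $D_i(v)$ at the vertex assigned to direction $i$. This proves (9).

Next, fix $i$ and all components of $v$ except the $i$-th. Denote the fixed components by $u\in V^{k-1}$ and write $v=(u,w)$ with $w\in V$. Likewise, write $s=(t,b)$ with $t\in\{0,1\}^{k-1}$ and $b\in\{0,1\}$. Define

$$x^t(w,b):=y_{(u,w)}(t,b),\qquad q(u):=\sum_t(x^t)^\top Qx^t,\qquad\sigma^*:=\max_t|\bar\sigma(x^t)|.$$

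Note that $\sum_uq(u)=y^\top Q_iy$ and that $\mu_w(x^t)\le D_i(u,w)$ for every $t$. Applying Lemma 1(iii) to a single $x^t$ that attains $\sigma^*$, we get

$$|V|(\sigma^*)^2\le c_0\Big(\sum_wD_i(u,w)^2+q(u)\Big). \tag{10}$$

For a given $w$, let $(t,b)$ be the position of an entry of $y_{(u,w)}$ of largest modulus. The entry at $(t,1-b)$ has modulus at most $D_i(u,w)$. Therefore

$$\|y_{(u,w)}\|_\infty\le|\sigma_w(x^t)|+D_i(u,w)\le\sigma^*+|\sigma_w(x^t)-\bar\sigma(x^t)|+D_i(u,w).$$

Here $t$ depends on $w$, so we bound the square of the middle term by the sum of these squares over all $t$. Summing over $w$, and using Lemma 1(ii) and then (10), gives

$$\begin{aligned}\sum_w\|y_{(u,w)}\|_\infty^2&\le3\Big(|V|(\sigma^*)^2+c_0q(u)+\sum_wD_i(u,w)^2\Big)\\&\le6c_0\Big(\sum_wD_i(u,w)^2+q(u)\Big).\end{aligned}$$

Summing over $u$, we obtain for every $i$ that

$$\sum_v\|y_v\|_\infty^2\le6c_0\Big(\sum_vD_i(v)^2+y^\top Q_iy\Big).$$

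Averaging over $i$ and using (9) completes the proof. □

The cone enters only now. Let $z^1,\dots,z^m\in\mathbb Q^r$ satisfy $\sum_jz^j=0$ and $\zeta:=\sum_j\|z^j\|^2>0$. Put

$$\beta_1:=\frac1\zeta\sum_j\varphi(z^j),\qquad\beta_0:=\frac1\zeta\,\mathbb E\,\varphi\Big(\sum_j\gamma_jz^j\Big). \tag{11}$$

Let the $Y_s$ be independent copies of $\sqrt{m/\zeta}\,z^j$, where $j$ is uniform in $\{1,\dots,m\}$. Then $\mathbb EY_s=0$, $\mathbb E\|Y_s\|^2=1$ and $\mathbb E\varphi(Y_s)=\beta_1$.

**Lemma 3.** *For every $\eta>0$ there is $c_1$ such that every finite real sequence $b$, of any length, satisfies*

$$\mathbb E\,\varphi\Big(\sum_sb_sY_s\Big)\le\Big(\beta_0+\frac\eta2\Big)\|b\|^2+c_1\|b\|_\infty^2 .$$

**Proof:** By homogeneity, let $\|b\|=1$. Along any sequence of such vectors with $\|b\|_\infty\to0$, Lindeberg's central limit theorem shows that $\sum_sb_sY_s$ converges in distribution to $\zeta^{-1/2}\sum_j\gamma_jz^j$. The fourth moments of these sums are uniformly bounded, and $0\le\varphi(z)\le\|z\|^2$. Hence the expectations converge to $\beta_0$.

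There is thus $\tau>0$ such that the expectation is at most $\beta_0+\eta/2$ whenever $\|b\|_\infty\le\tau$. It is always at most $1$, so $c_1:=\tau^{-2}$ works. □

**Theorem 2.** *Fix $K$ and a rational zero-sum family as above, and let $0<\eta<\beta_1-\beta_0$. There is a constant $d$ such that, for $d$-sparse matrices with $0\preceq A\preceq I$, it is NP-hard to distinguish*

$$\Lambda_K(A)\ge\beta_1\qquad\text{from}\qquad\Lambda_K(A)\le\beta_0+\eta .$$

**Proof:** Let $k:=\lceil12c_0c_1/\eta\rceil$, and let $\Omega$ be the set of all maps $\omega:\{0,1\}^k\to\{1,\dots,m\}$. Neither depends on the formula. Define $W_0:\mathbb R^{\{0,1\}^k}\to(\mathbb R^r)^\Omega$ by

$$(W_0b)_\omega:=\sqrt{\frac m{\zeta|\Omega|}}\ \sum_sb_s\,z^{\omega(s)} .$$

For uniform $\omega$, the values $\omega(s)$ are independent and uniform. Therefore

$$\|W_0b\|=\|b\|,\qquad\sum_\omega\varphi\big((W_0b)_\omega\big)=\mathbb E\,\varphi\Big(\sum_sb_sY_s\Big). \tag{12}$$

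Given a formula, construct $Q$ by Lemma 1. Let $W$ apply $W_0$ to each of the $|V|^k$ blocks, and set

$$R:=\Big(I-\frac1{kh}Q^{(k)}\Big)^{kh},\qquad A:=WR^2W^\top .$$

The matrix $A$ has order $rn$ with $n=|V|^k|\Omega|$. It is rational, because the square root in $W_0$ occurs twice, and it is computable in polynomial time. From $0\preceq Q^{(k)}\preceq khI$ and (12) we get $0\preceq A\preceq I$. The matrix $R^2$ is a polynomial of constant degree in a $kh$-sparse matrix, and the blocks of $W$ have constant size. Hence $A$ is $d$-sparse for a constant $d$.

Proposition 1 with $C=WR$, together with (12), gives

$$\Lambda_K(A)=\max_{\|y\|=1}\ \sum_{v\in V^k}\mathbb E\,\varphi\Big(\sum_s(Ry)_v(s)\,Y_s\Big). \tag{13}$$

Suppose the formula is satisfiable, and take $y:=|V|^{-k/2}\chi_a^{\otimes k}$ with $a$ from Lemma 1(i). Then $Ry=y$, and each block of $y$ is $|V|^{-k/2}$ times a canonical basis vector. The sum in (13) equals $\beta_1$.

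Suppose the formula is far from satisfiable. For a unit vector $y$, put $\hat y:=Ry$. Then $\|\hat y\|\le1$ and

$$\hat y^\top Q^{(k)}\hat y\le\max_{0\le t\le kh}t\Big(1-\frac t{kh}\Big)^{2kh}\le\max_{t\ge0}te^{-2t}\le1 .$$

By Lemmas 3 and 2, the sum in (13) is at most

$$\beta_0+\frac\eta2+c_1\sum_v\|\hat y_v\|_\infty^2\le\beta_0+\frac\eta2+\frac{12c_0c_1}k\le\beta_0+\eta .\qquad□$$

**Theorem 3.** *Fix $K$ and $\varepsilon\in(0,1/2]$. There is a constant $d$ such that achieving the ratio $\alpha(K)+\varepsilon$ is NP-hard for $d$-sparse positive semidefinite matrices. The same holds for computing a number between $(\alpha(K)+\varepsilon)\Lambda_K(A)$ and $\Lambda_K(A)$.*

**Proof:** By continuity, some rational family has a quotient in (4) below $\alpha(K)+\varepsilon$. Let $z$ be its sum, and append $m'$ copies of $-z/m'$. The new family has sum zero, and its denominator is no smaller. The Gaussian vector in the numerator changes by a term of mean square $\|z\|^2/m'$. Since $P_K$ is nonexpansive, the numerator tends to its old value as $m'\to\infty$.

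For large $m'$ and small $\eta>0$ we thus have $\beta_0+\eta<(\alpha(K)+\varepsilon)\beta_1$. An approximation of the stated quality then separates the two cases of Theorem 2. □

## 5. Consequences for the orthant

### 5.1. The initial point

For $K=\mathbb R_+$, all constant gap problems can be classified.

**Corollary 1.** *Fix rational numbers $0<s<c\le1$. For matrices with $0\preceq A\preceq I$, consider the problem of distinguishing $\Lambda(A)\ge c$ from $\Lambda(A)\le s$.*

*(i) If $c=1$ or $c\ge2s$, it can be solved in polynomial time.*

*(ii) Otherwise it is NP-hard, even for $d$-sparse matrices with $d=d(c,s)$.*

**Proof:** (i) Test whether $cI-A$ is positive semidefinite. If it is, then $\Lambda(A)\ge c$ holds exactly if its kernel meets the unit simplex, which is a linear feasibility problem. If it is not, then $c<1$, so $c\ge2s$. Proposition 3 then gives $\Lambda(A)>c/2\ge s$.

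(ii) The family consisting of the number $1$ and $m-1$ copies of $-1/(m-1)$ has $\beta_1=1-1/m$ and $\beta_0=1/2$. Since $c<\min\{1,2s\}$, we can choose $m$ and $\eta$ with $\beta_1\ge c$ and $(c/\beta_1)(1/2+\eta)\le s$. Now multiply the matrices of Theorem 2 by $c/\beta_1$. □

This answers the question of the initial point in a worst-case sense. Let $B=I$ and let $A$ be copositive. Start the Spectral BAS algorithm from the better of the two parts of a leading eigenvector of $A$, scaled to the simplex. The algorithm never decreases the Rayleigh quotient. With zero stopping tolerance, its last iterate or each of its accumulation points solves (1) [6, Lemma 1, Theorems 1 and 2]. By Proposition 3, the eigenvalue obtained is at least $\Lambda(A)/2$. Unless P = NP, no deterministic polynomial-time combination of preprocessing, restarts and iterations guarantees a larger constant.

### 5.2. Copositivity

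If $\|M\|\le1$, then $x^\top Mx\ge-1$ for every unit vector $x$. The following gap is therefore the largest possible, up to $\varepsilon$.

**Corollary 2.** *For every $\varepsilon\in(0,1)$ there is $d$ such that the following cases are NP-hard to distinguish for symmetric $d$-sparse matrices with $\|M\|\le1$:*

*(i) $M$ is copositive;*

*(ii) $x^\top Mx\le-(1-\varepsilon)$ for some unit vector $x\ge0$.*

**Proof:** Apply Corollary 1(ii) with $s>1/2$ and $c<1$ chosen so that $c/s\ge2-\varepsilon$, and put $M:=I-A/s$. The spectrum of $M$ lies in $[-1,1]$, and $\Lambda(-M)=\Lambda(A)/s-1$. □

Let $\mathcal C$ be any set of copositive matrices whose membership can be decided in polynomial time. Unless P = NP, for every rational $\varepsilon\in(0,1)$ there is a copositive $M$ with $\|M\|\le1$ and $M+(1-\varepsilon)I\notin\mathcal C$. Otherwise this membership test would separate the cases of Corollary 2 for $\varepsilon/2$. On the other hand, $M+I$ is always positive semidefinite. Measured by the worst-case shift, no such inner approximation of the copositive cone improves on the positive semidefinite cone.

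### 5.3. Clique matrices

For a graph $G$ with adjacency matrix $A_G$, the matrices

$$A(\kappa):=\kappa(E-A_G)-E$$

are used in [6] to link the EiCP to the maximum clique problem. The gap persists in this class.

**Corollary 3.** *Fix a rational $\kappa>1$, a sign $\tau\in\{1,-1\}$ and $\varepsilon\in(0,1/2)$. Given $G$, it is NP-hard to distinguish*

$$\Lambda(\tau A(\kappa))\ge(1-\varepsilon)\|A(\kappa)\|\qquad\text{from}\qquad\Lambda(\tau A(\kappa))\le\varepsilon\|A(\kappa)\| .$$

**Proof:** Take $A$ from Corollary 1(ii) with $c=1-\eta$ and $s=1/2+\eta$, for a small rational $\eta$. Append a zero row and column, let $n$ be the resulting order, and put $M:=2A-I$. Then $\|M\|=1$, and either $\Lambda(M)\ge1-2\eta$ or $\Lambda(M)\le2\eta$.

Let $\theta:=\min\{1,\kappa-1\}$ and $\pi_{ij}:=(\kappa-1-\tau\theta M_{ij})/\kappa\in[0,1]$. Let $p$ be the least prime with $p\ge(3\kappa n/(\theta\eta))^2$. Choose sets $T_{ij}=T_{ji}\subset\mathbb F_p$ of size $\lfloor p\pi_{ij}\rfloor$. The vertices of $G$ are the pairs $(i,u)$ with $1\le i\le n$ and $u\in\mathbb F_p^2$. Distinct vertices $(i,u)$ and $(j,u')$ are adjacent if $u^\top u'\in T_{ij}$.

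Expand the indicator of $T_{ij}$ in the additive characters of $\mathbb F_p$. The constant coefficient is within $1/p$ of $\pi_{ij}$. By Parseval's identity and the Cauchy–Schwarz inequality, the moduli of the coefficients sum to at most $\sqrt p$. For a nontrivial character $\chi$, the matrix $(\chi(u^\top u'))_{u,u'}$ is $p$ times a unitary matrix.

Thus, before loops are deleted, block $(i,j)$ of the adjacency matrix is within $2p^{3/2}$ of $\pi_{ij}E$ in norm. Deleting the loops changes the matrix by at most $1$ in norm. With $E$ of order $p^2$, we obtain

$$\|\tau A(\kappa)-\theta\,M\otimes E\|\le\kappa(2np^{3/2}+1)\le\eta\,\theta p^2 .$$

If $\xi$ is the vector of block sums of $x$, then $x^\top(M\otimes E)x=\xi^\top M\xi$ and $\|\xi\|^2\le p^2\|x\|^2$, with equality when $x$ is constant on blocks. Hence $\Lambda(M\otimes E)$ is at least $(1-2\eta)p^2$ in the first case and at most $2\eta p^2$ in the second. Since $\|M\otimes E\|=p^2$, the quotient $\Lambda(\tau A(\kappa))/\|A(\kappa)\|$ is at least $(1-3\eta)/(1+\eta)$ or at most $3\eta/(1-\eta)$, respectively. □

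Here $\kappa$ is fixed. The corollary makes no claim about the subclass in which $\kappa$ equals the clique number of $G$.

### 5.4. Block diagonal matrices $B$

**Corollary 4.** *Fix a rational positive definite matrix $B_0$ of order $r$. For problem (1) with $B=I\otimes B_0$ and positive semidefinite $A$, Theorems 1 and 3 hold for the generalized Rayleigh quotient, with the threshold $\alpha(B_0^{1/2}\mathbb R^r_+)$. This threshold is $1/2$ if and only if $B_0^{-1}$ has no negative entry. For $B_0=I+E$ it is $O((\log r)/r)$ as $r\to\infty$.*

**Proof:** The substitution $x\mapsto B^{1/2}x$ turns (1) into (2) with $K=B_0^{1/2}\mathbb R^r_+$. It preserves positive semidefiniteness and bounded sparsity. Using a rational approximation of $B_0^{1/2}$ changes all quotients by an arbitrarily small multiple of $\|A\|$, which is harmless by Proposition 1.

We have $K^*=B_0^{-1/2}\mathbb R^r_+$. Thus $K^*\subset K$ means that $B_0^{-1}$ maps $\mathbb R^r_+$ into itself, and Proposition 2 applies.

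Finally, (5) gives

$$\varphi(B_0^{-1/2}b)=\max_{x\ge0,\ x\ne0}\frac{(b^\top x)_+^2}{x^\top B_0x}.$$

For $B_0=I+E$, this is at most $\|b\|_\infty^2$, and it is at least $1/2$ if $b$ is a canonical basis vector. Inserting the columns of $B_0^{-1/2}$ into (4) yields

$$\alpha(K)\le\frac2r\,\mathbb E\max_{j\le r}\gamma_j^2=O\Big(\frac{\log r}r\Big).\qquad□$$

## 6. Conclusions

For positive semidefinite matrices and powers of a fixed cone $K\subsetneq\mathbb R^r$ with nonempty interior, the constant $\alpha(K)$ separates the ratios achievable in randomized polynomial time from those that are NP-hard. For the orthant and for second-order cones, one ordinary eigenvector already reaches the threshold. Bounded sparsity does not improve it, although our bound $d$ grows very quickly as $\varepsilon$ decreases.

Two questions remain open here. The reduction raises the size of the formula to a power depending on $\varepsilon$, so it does not show that beating the threshold requires time $2^{n^{1-o(1)}}$, as the average-case evidence in [3] suggests. We also have not determined the best ratio for the copositive clique matrices, where $\kappa$ equals the clique number.
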